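# Self-Calibrating PDO-eS²CNNs: Rotation-Averaged Equivariance of Any Order from First-Order Accurate Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

PDO-eS²CNNs estimate partial derivatives on a spherical mesh by least squares over neighboring vertices. Their equivariance error bound is of first order in the mesh size ρ, a limitation attributed to the irregularity of the mesh. We ask how far this order can be raised by choosing the weights alone, with the layers unchanged and no positional input.

On shape-regular meshes with well-conditioned stencils, we construct ReLU networks with O(k) differential layers and polylogarithmic size that approximate the continuous input layer with error O(ρᵏ). The error is averaged over the rotations of an arbitrary C^{k+2} input, and it also bounds the averaged equivariance error. The weights depend on the mesh only through its size and regularity constant, because the network reconstructs the local geometry from its own derivative estimates. For approximating the Laplacian, the number of differential layers is optimal up to a constant factor. By contrast, polynomial networks of bounded degree and differential depth that respond to second derivatives remain at first order. This holds for arbitrary weights after boundedly many vertices of the icosahedral mesh are moved slightly, and for grid-scaled weights on the icosahedral mesh itself.

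## Introduction

Partial differential operators (PDOs) give a convenient way to define convolutions on spherical meshes. A filter is a combination of derivatives, and each vertex estimates these derivatives from its own neighbors. Shen et al. (2021) build PDO-eS²CNNs in this way and bound the equivariance error of the discrete input layer by O(ρ). The planar counterpart has error O(ρ²) (Shen et al. 2020), and they attribute the lost order to the non-Euclidean structure of the mesh.

A numerical analyst would use the vertex coordinates to design wider stencils. A network with fixed layers seems unable to do so. It is never given the coordinates, and its weights are the same at every vertex, whereas the error to be cancelled changes from one vertex to the next.

We show that a nonlinear network can nevertheless cancel it. Applied to powers of a signal, the derivative estimator reveals its own coefficients, provided that the samples are distinct. These coefficients form a pseudo-inverse, and taking the pseudo-inverse again returns the coordinates of the neighbors. For most rotations of a smooth input, nearby samples are distinct wherever the input is not almost constant.

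The contributions are as follows:

- L differential layers determine the positions and samples of all vertices within L edges, whenever those samples are distinct (Theorem 1).
- On regular meshes, a ReLU network with O(k) differential layers has rotation-averaged error O(ρᵏ) on C^{k+2} inputs. It keeps the O(ρ) bound for every rotation (Theorem 2).
- For approximating the Laplacian, no network with L differential layers has order above O(L) (Theorem 3).
- On a small perturbation of the icosahedral mesh, a polynomial network of degree D, bounded differential depth and unit second-order gain has equivariance error Ω(ρ/D), whatever its width and weights. The same holds on the unperturbed mesh for grid-scaled weights (Theorem 4).

Prior Knowledge fixes the setting, Self-Calibrating Networks gives the construction, and Equivariance Error Analysis gives the lower bounds. All proofs are in the Supplementary Material. The results concern the existence of weights, and we report no experiments.

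## Related Work

PDO filters on spherical meshes were introduced by Jiang et al. (2019). The closest work is Shen et al. (2021), whose layers we use unchanged. Jenner and Weiler (2022) develop steerable PDOs with several discretizations. High-order derivative estimates on scattered points are classical (Mirzaei, Schaback, and Dehghan 2012), but their coefficients are computed from known coordinates. Our decoder reproduces such an estimate without being given coordinates. Bar-Sinai et al. (2019) learn nonlinear discretizations empirically on uniform grids.

Analyses of equivariance error usually treat a single linear operator (Defferrard et al. 2020) or add up the defects of successive layers (Berndt and Stühmer 2026). Pointwise nonlinearities usually appear as a further source of error (Cobb et al. 2021). Here the whole network is more accurate than its layers, and the nonlinearity is responsible.

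Several ingredients come from graph learning. Message passing with distinct identifiers can simulate local algorithms (Loukas 2020), random features can supply the identifiers (Abboud et al. 2021), and power sums encode multisets (Zaheer et al. 2017). In our setting the messages pass through five fixed linear filters, and the smooth input must supply its own identifiers. We know of no earlier result that raises the equivariance order of these layers through their weights, or that rules this out for a class of networks.

## Prior Knowledge

### Frames and Group Actions

Let n = (0,0,1)ᵀ. A *frame* at P ∈ S² is a rotation g with gn = P. It defines a chart that sends Q to the first two coordinates x = (x₁,x₂) of g⁻¹Q. Rotations act on inputs by π_R s(P) = s(R⁻¹P).

For fixed weights **w**, the continuous input layer is

$$\Psi[s](g)=(w_1+w_2\partial_1+w_3\partial_2+w_4\partial_1^2+w_5\partial_1\partial_2+w_6\partial_2^2)\,s\,\big|_{x=0},$$

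computed in the chart of g. By definition, Ψ[π_R s](Rg) = Ψ[s](g). This is the only equivariance identity that we use.

We write dR for the Haar probability measure. Let X₁, X₂, X₃ be the left-invariant vector fields on SO(3) generated by rotations about the coordinate axes. The norm ‖s‖_m is the largest absolute value of S(g) = s(gn) and of its derivatives of order at most m along these fields. It is a rotation invariant C^m norm.

### Meshes and Estimation of Partial Derivatives

A mesh is a geodesic triangulation of S². The *L-ring* of a vertex P consists of all vertices within L edges of P, including P.

Given a frame at P, let ρz_i be the chart coordinates of its neighbors Q_i. Let V_P be the matrix with rows v(z_i)ᵀ, where

$$v(z)=(z_1,\;z_2,\;z_1^2/2,\;z_1z_2,\;z_2^2/2)^T.$$

The least squares estimator of Shen et al. (2021), in grid units, is

$$d[u](P)=\sum_i c_i\,\big(u(Q_i)-u(P)\big),\qquad c_i=(V_P^TV_P)^{-1}v(z_i)\in\mathbb R^5. \tag{1}$$

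The components d₁, d₂ estimate ρ times the gradient, and d₃, d₄, d₅ estimate ρ² times the Hessian. The vectors c_i are nonzero, and they are the columns of the pseudo-inverse V_P⁺.

We call a mesh *(σ,ρ)-regular* if:

- edges have chordal length at most ρ, and distinct vertices are at least σρ apart;
- all angles are at least σ;
- all singular values of every V_P are at least σ, in every frame.

Without loss of generality, σ is rational and ρ is a power of 1/2. The icosahedral mesh of level l is obtained from the icosahedron by l rounds of geodesic midpoint subdivision.

**Lemma 1** *There is σ > 0 such that the icosahedral mesh of every sufficiently large level l is (σ, 2^{1−l})-regular.*

### Networks and Errors

Each vertex carries N equally spaced frames, the first of which is the north-aligned frame $\bar P$. Let G be the set of all these frames. A PDO-eS²CNN T maps the samples of s to a function on G. Each layer forms linear combinations of features and of their estimates (1), with weights shared over vertices and over cyclic shifts of the orientations. Shared biases and pointwise activations follow.

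The *differential depth* is the number of layers that use (1). The remaining layers are 1×1 convolutions. If the weights linking different orientations are zero, each orientation runs its own copy of the network in its own frames. Our construction has this form, while the lower bounds allow all weights.

We define the rotation-averaged equivariance and approximation errors by

$$\mathcal E_m(T)=\sup_{\|s\|_m\le1}\ \max_{g,h\in G}\int\big|T[\pi_{gR}s](g)-T[\pi_{hR}s](h)\big|\,dR,$$

$$\mathcal A_m(T)=\sup_{\|s\|_m\le1}\ \max_{g\in G}\int\big|T[\pi_Rs](g)-\Psi[\pi_Rs](g)\big|\,dR .$$

The first tests equivariance under the rotation hg⁻¹ on an input in a random pose, and it requires no interpolation of the output. The equivariance of Ψ gives $\mathcal E_m\le2\mathcal A_m$.

## Self-Calibrating Networks

### Reconstruction of the Mesh

Fix one frame at each vertex, and let b be an upper bound on the valence. Define vector-valued features by u₀ = s and

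$$u_{j+1}(P)=\Big(u_j(P),\ \big(d[q\circ u_j](P)\big)_q\Big), \tag{2}$$

where q runs over all monomials of degree at most 2b. Computing u_L takes L differential layers, and its dimension does not depend on ρ.

**Theorem 1** *Consider two (σ,ρ)-regular meshes with arbitrary frames and samples, where ρ is small. Let P and P′ be vertices with frames g and g′, and suppose that u_L(P) = u_L(P′). Assume that the samples on the L-ring of P are pairwise distinct.*

*(a) Every sample value on the L-ring of P occurs on the L-ring of P′.*

*(b) If the samples on the L-ring of P′ are also pairwise distinct, then g′g⁻¹ maps the first ring onto the second and preserves the samples.*

No network of differential depth L sees beyond the L-ring. For distinct samples, the fixed filters therefore lose none of the positions or values in the receptive field.

### Implementation with ReLUs

We append to (2) a pointwise decoder. It searches for a local configuration that explains the features, and returns a high-order derivative estimate for that configuration.

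**Theorem 2** *Fix σ, **w** and integers k, γ ≥ 1. There are L ≤ C_σk and a constant C such that, for every sufficiently small ρ and every N, some ReLU PDO-eS²CNN T of differential depth L, with at most (log(1/ρ))^C feature maps in total, has the following property. On every (σ,ρ)-regular mesh and for every s with ‖s‖_{k+2} ≤ 1,*

$$\max_{g\in G}\big|T[\pi_Rs](g)-\Psi[\pi_Rs](g)\big|\le\begin{cases}C\rho^k&\text{for }R\text{ outside a set of measure at most }C\rho^\gamma,\\ C\rho&\text{for every }R.\end{cases}$$

*In particular, γ = k gives $\mathcal A_{k+2}(T)=O(\rho^k)$ and $\mathcal E_{k+2}(T)=O(\rho^k)$.*

The network is deterministic, and only the exceptional set of rotations depends on the input and the mesh. By Lemma 1, the theorem applies to the icosahedral mesh and to its small perturbations.

## Equivariance Error Analysis

### Arbitrary Networks

The order in Theorem 2 is proportional to the differential depth, and it cannot grow faster.

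**Theorem 3** *Let Ψ = ∂₁² + ∂₂², and fix σ, m and L ≥ 1. There is c > 0 such that, on every (σ,ρ)-regular mesh with small ρ, every measurable map T whose output at each vertex depends only on the samples in its L-ring satisfies*

$$\mathcal A_m(T)\ge c\,\rho^{C_\sigma L}.$$

Thus, for large L and sufficiently smooth inputs, the best rotation-averaged order with which differential depth L approximates the Laplacian is Θ(L).

### Polynomial Networks

Suppose that the activations are polynomials and that T has degree at most D in the samples. Let $T'[s]=\frac{d}{dt}T[ts]\big|_{t=0}$. At zero input all features are constant, so T′ is a linear network with shared weights. If the differential depth is at most L, then

$$T'[s](\bar P)=a_\emptyset\,s(P)+\sum_{1\le|\alpha|\le L}a_\alpha\,d_\alpha[s](P). \tag{3}$$

Here α is a word in {1,…,5}, and $d_\alpha=d_{\alpha_1}\cdots d_{\alpha_{|\alpha|}}$ is taken in the north-aligned frames.

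The zero network is equivariant, so a lower bound needs a normalization. We define the *second-order gain*

$$\Gamma(T)=\min_{g\in G}\ \max_{q\in\{x_1^2,\,x_1x_2,\,x_2^2\}}\big|T'[\pi_gq](g)\big| .$$

**Theorem 4** *Fix L and m, and let ρ = 2^{1−l} with l sufficiently large. Let T range over the polynomial networks of degree at most D and differential depth at most L, with any width and any N.*

*(a) For every κ > 0, one can move O_L(1) vertices of the level-l icosahedral mesh by at most κρ so that every such T satisfies*

$$\mathcal E_m(T)\ge c\,\rho\,\Gamma(T)/D,$$

*where c = c(L,m,κ) > 0. If (w₄,w₅,w₆) ≠ 0, then also $\mathcal A_m(T)\ge c'\rho/D$, where c′ > 0 depends in addition on **w**.*

*(b) On the unperturbed mesh, if Γ(T) ≥ 1 and |a_α| ≤ Λρ⁻² for all nonempty α, then $\mathcal E_m(T)\ge c\rho/D$, where c = c(L,m,Λ) > 0.*

We call the weights in (b) *grid-scaled*. They include the discrete input layer of Shen et al. (2021), so its O(ρ) bound is sharp whenever it has a second-order term. They also include every fixed linear correction of that layer built from the filters (1).

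On the mesh in (a), every linear network of bounded differential depth approximates a second-order Ψ to first order at best, while Theorem 2 gives any order. With a fixed polynomial activation, any order above one requires Ω(log(1/ρ)) activation layers.

## Conclusions

First-order accuracy of the layers does not restrict a PDO-eS²CNN to first-order equivariance. On regular meshes and smooth inputs, a ReLU network can reconstruct its neighborhood and reach a rotation-averaged order proportional to its differential depth. Polynomial networks of bounded degree cannot do so in the settings of Theorem 4.

Our constants are large, we assume exact arithmetic, and we do not show that training finds these weights. We also leave open whether order k is possible for every rotation, and whether the weight bound in Theorem 4(b) can be removed.

## Supplementary Material

### Proof of Lemma 1

In a spherical triangle of area F, the midline a′ corresponding to a side a satisfies the classical identity

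$$\cos a'=\cos(a/2)\cos(F/2). \tag{4}$$

Since cos√t is convex, a/2 ≤ a′ ≤ ½√(a²+F²). All edges at level l therefore have length at least 2⁻ˡ arctan 2 > 1.107·2⁻ˡ.

Let b_l be the longest edge, so that b₁ = π/5. For b_l ≤ π/5, L'Huilier's formula and the bound tan t ≤ 1.09t on [0, 0.48] give F ≤ 0.6b_l². Hence

$$b_{l+1}\le\tfrac12b_l\exp(0.18\,b_l^2)\le0.54\,b_l .$$

It follows that Σ_{l≥1} b_l² < 0.56 and b_l ≤ 1.391·2⁻ˡ. Ratios of edge lengths are below 1.26, so the planar limits of the triangles have angles between 46° and 79°.

By compactness, it remains to show that no nonzero quadratic vanishes on a limiting 1-ring. At the twelve original vertices the neighbors form a regular pentagon. The only conic through them is a circle, which misses the center.

Every other vertex was created as a midpoint and has two opposite neighbors. A vanishing quadratic is divisible by the equation of their line, so the other four neighbors would be collinear. They would then lie in a closed half-plane bounded by a line through the center. The complementary open half-plane would contain at most one neighbor, which is impossible when all angles are below 90°. ∎

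### Proof of Theorem 1

We use induction on L, the case L = 0 being trivial. Put u = u_{L−1} and consider the ℝ⁵-valued measure

$$\mu_P=\sum_ic_i\big(\delta_{u(Q_i)}-\delta_{u(P)}\big).$$

By (2), u(P) = u(P′), and μ_P and μ_{P′} have the same moments up to degree 2b. Their difference has at most 2b+1 atoms, and a polynomial of degree 2b can isolate any one of them. Hence μ_P = μ_{P′}.

The first coordinate of u is the sample. So the points u(Q_i) are distinct from each other and from u(P). As c_i ≠ 0, each equals u(Q′_i) for some neighbor Q′_i of P′. Induction applied to these pairs proves (a).

Under the hypothesis of (b), this matching is a bijection and c_i = c′_i. Thus V_P⁺ = V_{P′}⁺, and taking pseudo-inverses gives V_P = V_{P′}. The first two columns are the coordinates of the neighbors. Therefore R = g′g⁻¹ sends P to P′ and each Q_i to Q′_i, which settles L = 1.

For L ≥ 2, induction gives a rotation R_i that maps the (L−1)-ring of Q_i onto that of Q′_i and preserves samples. The first ring contains P, and P′ is the only vertex of the second with the same sample. So R_i and R agree at P and at Q_i. These points are neither equal nor antipodal, hence R_i = R. These rings cover the L-rings of P and P′, which proves (b). ∎

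This proof uses only the graph, the frames and formula (1). It therefore also applies to the patches defined below.

### Proof of Theorem 2

Constants may depend on σ, k, γ and **w**, unless a subscript indicates otherwise. Feature vectors and derivative vectors are measured in the maximum norm.

**Step 1: a high-order estimate on the L-ring.** Put r = k+1. In the coordinates z = x/ρ at P, take a centered grid of 10r × 10r squares of side 4. Each concentric square of side 2 contains a vertex. The arc from P to such a vertex meets O_σ(r) triangles, by comparison of areas. So all these vertices lie in the L-ring for some L ≤ C_σk.

No nonzero polynomial of degree at most r vanishes at all of them. We show this by counting cells, as in Yomdin (2011). Shift the grid slightly so that the zero set contains no grid line. It then meets the grid lines in at most 2(10r+1)r points, each lying in at most four cells. Any other cell containing a zero contains a whole connected component of the zero set. There are at most r(2r−1) components (Milnor 1964). In total, at most 82r²+7r < 100r² cells contain zeros.

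By compactness, the degree-r Vandermonde matrix of the L-ring has all singular values at least some rational σ′ > 0. Fit a polynomial of degree r to the samples on the ring by least squares. Let τ ∈ ℝ⁵ be its first and second x-derivatives at 0. For ‖s‖_{k+2} ≤ 1, Taylor's theorem shows that τ is within Cρᵏ of the true derivatives. For arbitrary samples,

$$|\tau|\le C\rho^{-2}\operatorname{osc}, \tag{5}$$

where osc is the largest difference between two samples on the ring.

**Step 2: for most rotations, near ties occur only where the input is flat.** Call a ring *separated* if any two of its samples differ by at least ρ^A. Call it *flat* if osc ≤ C₁ρ^{k+2}. We claim that, for suitable integers A and C₁, every L-ring of π_R s is separated or flat when R lies outside a set of measure Cρ^γ.

If f has bounded C² norm on SO(3), then

$$\operatorname{meas}\Big\{|f|\le\delta^3,\ \max_j|X_jf|\ge\delta\Big\}\le C\delta. \tag{6}$$

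To see this, cut each closed orbit of X_j into O(1/δ) arcs, so short that |X_jf| ≥ δ/2 on any arc where it reaches δ. On such an arc, the set where |f| ≤ δ³ has length at most 4δ². Summing over the arcs and integrating over the orbits gives (6).

Fix distinct vertices Q, Q′ of an L-ring. Their distance β is between σρ and Cρ. Choose a frame g at Q with Q′ = gn′, where n′ = (sin β, 0, cos β)ᵀ. The variable h = R⁻¹g is Haar distributed, and the difference of the two samples is

$$f(h)=s(hn)-s(hn').$$

Rotation about n′ leaves the second term unchanged, and X₃S = 0. Therefore

$$(\sin\beta\,X_1+\cos\beta\,X_3)f=\sin\beta\,X_1S,\qquad X_3X_1S=\pm X_2S .$$

Suppose that |f(h)| ≤ ρ^A. We apply (6) repeatedly, discarding its exceptional set each time.

1. Applied to f, it gives |X₁S(h)| ≤ δ₁ := Cρ^{A/3−1}.
2. Put δ_{j+1} = δ_j^{1/3}. Applied to X₁S, it shows that all first derivatives of S at h are at most δ₂.
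3. Applied to the derivatives of orders 1,…,k in turn, it shows that all derivatives of orders 1,…,k+1 at h are at most δ_{k+2}.

All these functions have bounded C² norm. The discarded measure is O(δ_{k+2}). Choose A so that δ_{k+2} ≤ ρ^{γ+k+2}. Taylor's theorem then shows that every L-ring containing Q is flat. A union bound over the O(ρ⁻²) pairs proves the claim.

**Step 3: stability.** A *patch* is a rooted graph of radius at most L and valence at most b, with a frame and a sample in [−1,1] at each vertex. We impose the distance conditions of regularity, the singular value bound σ on the (L−1)-ring, and the bound σ′ of Step 1. A patch is *admissible* if it is separated or flat.

There are finitely many such graphs. For each ρ, the admissible patches form a compact set on which the root feature u_L and the estimate τ are continuous. These sets and maps are semialgebraic over ℚ, jointly with ρ.

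Suppose that two admissible patches have the same u_L. If both are separated, Theorem 1(b) shows that they have the same τ. Otherwise one is flat, and by Theorem 1(a) both are flat. By (5), their values of τ then differ by at most C₂ρᵏ, for an integer C₂.

Let η(ρ) be the least distance between the features of two admissible patches whose values of τ differ by at least 2C₂ρᵏ. Put η(ρ) = 1 if there is no such pair. By compactness, η(ρ) > 0.

We use two standard facts (Basu, Pollack, and Roy 2006). Functions defined in this way are semialgebraic, and a positive semialgebraic function of ρ exceeds some power of ρ near zero. So there is an integer B such that, for admissible patches and small ρ,

$$|u_L-u_L'|\le\rho^B\quad\Longrightarrow\quad|\tau-\tau'|<2C_2\rho^k. \tag{7}$$

**Step 4: the network.** Put t = log₂(1/ρ). All features (2) lie in a fixed cube. On this cube, ReLU networks of size O(t) approximate each monomial to within ρ^{B+1} (Yarotsky 2017). The filters (1) are uniformly bounded. Hence L differential layers, interleaved with 1×1 convolutions, compute a vector y within ρ^B/8 of u_L. Values are carried through activations by x = ReLU(x) − ReLU(−x).

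Suppose that we have a dyadic vector y′, with O(t) bits, within ρ^B/4 of the feature of an admissible patch. Consider all admissible patches whose features are within ρ^B/4 of y′. For each coordinate of τ, bisection finds a value attained by one of them, to accuracy ρᵏ. By (7), this value is within Cρᵏ of the true one.

Each bisection step decides an existential sentence over the reals. The numbers of variables and polynomials and the degrees are fixed, and the coefficients have O(t) bits. Such sentences are decidable in time polynomial in t (Basu, Pollack, and Roy 2006). The procedure is therefore computed by a Boolean circuit of size t^{O(1)}. ReLUs simulate this circuit exactly on bits, using 1−x and ReLU(x+x′−1).

To obtain the bits, we use a variant of the median device of Lu et al. (2021). Let M be the dimension of y, and put ε = ρ^B/16. For θ = j/(2M+1), j = 0,…,2M, extract the binary digits of ⌊y_i/ε+θ⌋ by successive thresholding with steep ramps. This takes O(t) ReLUs. It is exact unless y_i/ε+θ is at distance less than 1/(4M+2) from an integer.

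Each coordinate spoils at most one θ. Thus at least M+1 of the 2M+1 copies of the circuit receive a valid y′. The coordinatewise median of their outputs, which is computed by a fixed ReLU network, is within Cρᵏ of τ.

Finally, combine the decoded derivatives and the central sample with the weights **w**. Clip the result to the interval of radius C₀ρ around the output of the original discrete input layer, which is available from the first differential layer. For suitable C₀, Taylor's theorem shows that this interval contains the value of Ψ. Clipping therefore never increases the error, and it makes the error O(ρ) for every R. Steps 1 and 2 give O(ρᵏ) outside the exceptional set.

The argument allows arbitrary frames, so it applies to all orientations at once. ∎

### Proof of Theorem 3

Fix g ∈ G. In the coordinates z = x/ρ, the points z_i of the L-ring lie in the disc of radius L and are σ/2-separated. Let T_J be the Chebyshev polynomial of odd degree J, and put

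$$K(z)=\Big(\frac{T_J(t)}{Jt}\Big)^4,\qquad t=\frac{|z|}{2L}.$$

This is a polynomial in z of degree r = 4(J−1). It satisfies K(0) = 1, and |K(z)| ≤ (2L/(J|z|))⁴ for |z| ≤ 2L.

Separation gives Σ_{j≠i}|z_i−z_j|⁻⁴ ≤ Cσ⁻⁴. For some J = O(L/σ), the off-diagonal row sums of the matrix K(z_i−z_j) are thus at most 1/2. Inverting it gives a polynomial q of degree at most r, with coefficients bounded independently of ρ, that equals 1 at the origin and 0 at the other z_i.

Let $\mathcal B$ be the unit ball of ‖·‖_m in the space of spherical polynomials of degree at most r+2. In the frame g, put

$$p=c\rho^r|x|^2q(x/\rho).$$

For small c, p lies in ½$\mathcal B$. It vanishes on the L-ring, and Ψ[p](g) = 4cρʳ.

For s ∈ ½$\mathcal B$, the map T gives the same output at g on s and on s+p. The two errors therefore sum to at least 4cρʳ. Consequently the mean error at g over $\mathcal B$ is at least c′ρʳ. The uniform measure on $\mathcal B$ is rotation invariant, so this mean is at most $\mathcal A_m(T)$. ∎

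### Proof of Theorem 4

**Reduction to the linear part.** Bernstein's inequality gives |f′(0)| ≤ D·max_{[−1,1]}|f| for polynomials of degree at most D. By the Hahn–Banach theorem, f′(0) = ∫f dν for a measure ν of total variation at most D. Applying this to t ↦ T[ts] gives

$$\mathcal E_m(T')\le D\,\mathcal E_m(T),\qquad\mathcal A_m(T')\le D\,\mathcal A_m(T).$$

Put λ_g(p) = T′[π_g p](g). For p of degree at most 3, the functions R ↦ λ_g(π_R p) lie in a fixed finite-dimensional space. On that space the maximum and L¹ norms are equivalent. For such p of bounded norm, we obtain

$$|\lambda_g(p)-\lambda_h(p)|\le CD\,\mathcal E_m(T),\qquad|\lambda_g(p)-\Psi[p](I)|\le CD\,\mathcal A_m(T). \tag{8}$$

Choose an icosahedral face whose center is not a pole. Its central triangle at each level is equilateral. For fixed J, the central triangle of level l−J, subdivided J times and magnified by 1/ρ, approaches a piece of a fixed equilateral lattice as l → ∞. The north-aligned frames on it become parallel.

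For part (a) we need a planar lemma.

**Lemma 2** *Let Y range over the small perturbations of the L-ring of 0 in this lattice, with 0 fixed and all frames parallel. Let p(z) = z₁³. If the coefficients a_α, 1 ≤ |α| ≤ L, are not all zero, then Σ a_α d_α[p](0) is not constant on any open set of such Y.*

*Proof.* First consider one vertex Q. Fix five of its neighbors, and let the sixth, Q+z, vary in an open set.

The matrix U of the five fixed rows is invertible. Indeed, in the lattice a conic through Q and five neighbors would consist of two lines through Q, and these contain only four neighbors.

Put W = (UᵀU)⁻¹, and let f be the vector of increments of p at the fixed neighbors. Let c(z) be the coefficient in (1) of the moving neighbor. The Sherman–Morrison formula gives

$$c(z)=\frac{Wv(z)}{1+v(z)^TWv(z)},\qquad d[p](Q)=U^{-1}f+c(z)\,r(z),$$

where r(z) = p(Q+z) − p(Q) − v(z)ᵀU⁻¹f is a polynomial of degree exactly 3.

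The vectors c(z) span ℝ⁵, because the components of v are linearly independent. The differences of the vectors d[p](Q) also span ℝ⁵. To see this, suppose that ξᵀc(z)r(z) equals a constant e. Then

$$\xi^TWv(z)\,r(z)=e\,\big(1+v(z)^TWv(z)\big)$$

is a polynomial identity. Setting z = 0 gives e = 0, and hence ξ = 0.

Now let ℓ be the largest length of a word with a_α ≠ 0. Let Q₀ = 0, Q₁, …, Q_ℓ follow a lattice line, and let c_j be the coefficient of Q_{j+1} in the stencil at Q_j. The only neighbor of Q_ℓ in the (ℓ−1)-ring is Q_{ℓ−1}, and the shortest path from 0 to Q_{ℓ−1} is unique. So the part of Σ a_α d_α[p](0) that depends on the position of Q_ℓ is

$$\big\langle (a_\alpha)_{|\alpha|=\ell},\ c_0\otimes\cdots\otimes c_{\ell-2}\otimes d[p](Q_{\ell-1})\big\rangle .$$

Suppose that the sum is constant. Varying Q_ℓ shows that the contraction of (a_α)_{|α|=ℓ} with c₀ ⊗ ⋯ ⊗ c_{ℓ−2} vanishes for every Y in the open set. Varying Q_{ℓ−1} changes only the last of these factors, whose values span ℝ⁵, so that factor can be removed. Continuing in this way gives a_α = 0 for all |α| = ℓ, a contradiction. ∎

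**Part (a).** Let φ(Y) be the vector of all d_α[p](0) with 1 ≤ |α| ≤ L. By Lemma 2, its differences span the coefficient space. So there are arbitrarily small perturbations Y₀,…,Y_M, with M = O_L(1), such that

$$\max_j|\langle a,\varphi(Y_j)-\varphi(Y_0)\rangle|\ge c|a|\quad\text{for all }a=(a_\alpha)_{\alpha\ne\emptyset}.$$

Take J large enough that the central triangle above contains M+1 disjoint L-rings in its interior. Displace their vertices according to Y₀,…,Y_M, and let g_j be the north-aligned frames at their centers. By (3) and the continuity of (1),

$$\lambda_{g_j}(x_1^3)=\rho^3\big(\langle a,\varphi(Y_j)\rangle+o(1)|a|\big),$$

uniformly in a. Thus (8) gives $D\,\mathcal E_m(T)\ge c\rho^3|a|$. On the other hand, (3) gives Γ(T) ≤ Cρ²|a|. This proves the first bound.

If $D\,\mathcal A_m(T)$ is below a small constant, then (8) bounds Γ(T) away from zero, and the second bound follows from $\mathcal E_m\le2\mathcal A_m$. Otherwise the second bound is immediate.

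**Part (b).** Suppose that $D\,\mathcal E_m(T)/\rho\to0$ along a sequence of levels. Pass to a subsequence on which ρ²a_α → a*_α, and put T* = Σ_{α≠∅} a*_α d_α.

In a planar mesh with parallel frames, (1) differentiates quadratics exactly. Hence T*[q](0) defines a linear functional ω(q) on quadratic forms that does not depend on the mesh. Since Γ ≥ 1, we have ω ≠ 0. By (8), in each planar limit of the icosahedral mesh near our face center, the value T*[p(· − Q)](Q) is independent of the vertex Q, for every homogeneous cubic p.

We first find limits with a small jump in row spacing. By (4), one subdivision increases the logarithm of 2ˡ times a side length either by 0 or by (1+o(1))F²/(2a²). Let δ be this increment when the central triangle of level j−1 is subdivided, where j is large. The central child receives δ on all three sides. A corner child receives it only on the side shared with the central child. Later increments are nonnegative and total at most (1/3+o(1))δ on each side.

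Consider two descendants that face each other across this shared side. They have the same base, and both remaining sides are longer in the descendant of the central child, by a relative amount of at least δ/2. Both triangles are almost equilateral, so their heights differ.

Take such a pair at level l−J, with J large in terms of L, and let l → ∞ along a subsequence. We obtain two planar lattices joined along a row. Their row spacings are h and θh, where h is bounded above and below, θ < 1, and θ → 1 as j → ∞. Let e be the unit normal to the rows, pointing to the side with spacing h, and put y = e·z.

A 1-ring meets three rows. On a function that is constant along rows, the least squares fit is therefore the interpolating parabola in y. So T* acts as T₁D₁ + T₂D₂. Here D₁ and D₂ are the three-point first and second derivatives, and T₁ and T₂ are polynomials in them with bounded coefficients.

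Let t₁, t₁₁ and t₂ be the coefficients of D₁, D₁² and D₂ in T*. Then ω(y²) = 2(t₁₁+t₂). With h₊ and h₋ the spacings on the two sides of a row,

$$D_1y^3=3y^2+h_+h_-,\qquad D_2y^3=6y+2(h_+-h_-).$$

Quadratics are differentiated exactly. The independence of Q noted above therefore says that

$$Z=T_1[h_+h_-]+2T_2[h_+-h_-]$$

has the same value on every row. At least L rows from the junction, it equals t₁h² on one side and t₁θ²h² on the other. Hence t₁ = 0 and Z = 0.

We now sum Z over the rows. Both h₊h₋ − h² and h₊ − h₋ are O(1−θ). Replacing D₁ and D₂ by their versions for uniform spacing h thus changes the sum by O((1−θ)²). After this replacement, every term telescopes to zero except the term t₁₁D₁ of T₁ and the constant term t₂ of T₂. Therefore

$$0=t_{11}h(1-\theta^2)+2t_2h(1-\theta)+O\big((1-\theta)^2\big).$$

Dividing by 1−θ gives ω((e·z)²) = O(1−θ).

Let j → ∞, using each of the three sides of the central triangle. The normals tend to three directions 60° apart, and the corresponding forms (e·z)² span all quadratic forms. Thus ω = 0, a contradiction. ∎
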